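\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rev}{rev}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Symmetric and skew-symmetric block Kronecker linearizations:\\
a proof by null vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fa\ss bender, P\'erez and Shayanfar showed that block Kronecker pencils give
structure-preserving strong linearizations of symmetric and skew-symmetric
matrix polynomials of odd degree, and that modified pencils do so in even
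degree when the leading or trailing coefficient is nonsingular. We give a
simpler proof, over any field. The eigenvectors of these pencils are found
from two recurrences, which remain valid modulo any scalar polynomial. Null
spaces modulo scalar polynomials determine the Smith form, so the eigenvector
computation already proves that the pencils are strong linearizations. The same
computation covers the eigenvalue at infinity and yields the recovery rules for
minimal bases and minimal indices. No unimodular transformation is constructed
and no Schur complement is formed.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\FF$ be any field, and let
\[
P(\lambda)=\sum_{k=0}^d P_k\lambda^k,\qquad P_0,\dots,P_d\in\FF^{n\times n}.
\]
With a sign $\sigma\in\{1,-1\}$, the condition that $P_k^T=\sigma P_k$ for all
$k$ describes two classes of matrix polynomials: the symmetric ones
($\sigma=1$) and the skew-symmetric ones ($\sigma=-1$). The eigenstructure of
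$P$ is usually computed from a strong linearization, and one would like that
pencil to belong to the same class as $P$.

Such pencils have been drawn from the vector space $\mathbb{DL}(P)$ \cite{HMMT}
and from variants of Fiedler pencils \cite{AV}. Fa\ss bender, P\'erez and
Shayanfar \cite{FPS} obtained large families of them from the block Kronecker
pencils of Dopico, Lawrence, P\'erez and Van Dooren \cite{DLPV}; see also
\cite{RVV,DPV}. The main result of \cite{FPS} has three parts.
\begin{itemize}
\item[(i)] For odd $d$, the block Kronecker pencils associated with $P$ are
strong linearizations, whether $P$ is regular or singular, and the structured
ones have an explicit parametrization \cite[Theorems 4.4, 4.9, 4.13]{FPS}.
\item[(ii)] For even $d$, the same holds for modified block Kronecker pencils
if $P_d$ is nonsingular, and for their reversals if $P_0$ is nonsingular
\cite[Theorem 5.6, Section 5.1]{FPS}.
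\item[(iii)] Eigenvectors and minimal bases of $P$ are blocks of those of the
pencil, and the minimal indices differ by a fixed shift
\cite[Section 7]{FPS}.
\end{itemize}

We know of two earlier routes to these statements. The first, taken in
\cite{FPS}, rests on \cite[Theorem 3.3]{DLPV}. There, dual minimal bases are
completed to unimodular matrices, the pencil is brought to block
anti-triangular form, and the unwanted blocks are eliminated. For block
Kronecker pencils the transformations can also be written down and checked by
multiplication \cite{DLPV}. Part (ii) takes two more unimodular reductions in
\cite{FPS}, and part (iii) takes separate lemmas. The even-degree families of
\cite{BMPSV} rely on the same theorem of \cite{DLPV}.

The second route, the shortest that we know, is due to Dopico, Marcaida,
Quintana and Van Dooren \cite{DMQV}. One locates a unimodular submatrix of the
pencil, shows that its Schur complement is $P$, and repeats this with a new
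partition for the reversal. A bijection between the null spaces of the pencil
and of $P$ is then deduced \cite[Proposition 3.4]{DMQV}.

We argue in the opposite direction. The null vectors have to be found in any
case for (iii), and finding them turns out to be enough for (i) and (ii). We
solve the equation $\cL z=0$ once for each pencil $\cL$, over an unspecified
commutative $\FF$-algebra. Each conclusion then comes from a choice of algebra:
\begin{itemize}
\item the quotients $\FF[\lambda]/(f)$ give the strong linearization property;
\item the algebraic closure $\overline{\FF}$ gives the eigenvectors;
\item $\FF[\lambda]$ and $\FF(\lambda)$ give the minimal bases and indices.
\end{itemize}
The reduction of the pencil, on which both earlier routes are built, is thus
left out altogether. The only result we import is the existence of the Smith
form. In exchange, the unimodular transformations are shown to exist but are
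not displayed.

The tools are classical. Lemma~\ref{lem:test} is a form of the uniqueness
argument for invariant factors; for $f=(\lambda-\lambda_0)^k$ its null spaces
are the spaces of Jordan chains studied in \cite{GLR}. The shape of the null
vectors is known from \cite{FPS,DLPV}. Recovering minimal indices through a
degree-shifting isomorphism goes back to \cite{DDM}, and the parametrizations
are obtained by comparing coefficients, as in \cite{FPS}. Our contribution is
to make the null vector computation serve as the whole proof.

Section~\ref{sec:basic} fixes notation, and Section~\ref{sec:test} contains the
two lemmas that we use. Parts (i) and (ii) are proved in Sections~\ref{sec:odd}
and~\ref{sec:even}, and are carried over to Hermitian structures in
Section~\ref{sec:herm}. Part (iii) is proved in Section~\ref{sec:recovery}, and
Section~\ref{sec:concl} concludes.

\section{Definitions and notation}\label{sec:basic}

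A matrix polynomial $X(\lambda)=\sum_{k=0}^g X_k\lambda^k$ is said to have
\emph{grade} $g$; the coefficient $X_g$ may vanish. Its \emph{reversal} is
$\rev X(\lambda)=\lambda^gX(1/\lambda)$, also of grade $g$. Pencils and their
blocks have grade $1$. A square matrix polynomial is \emph{regular} if its
determinant is nonzero, and \emph{unimodular} if its determinant is a nonzero
constant. We write $X\sim Y$ if $Y=UXV$ with $U$ and $V$ unimodular.

\begin{definition}\label{def:lin}
A pencil $\cL$ is a \emph{linearization} of $P$ if $\cL\sim\diag(I_r,P)$ for
some $r$. It is a \emph{strong linearization} if, moreover,
$\rev\cL\sim\diag(I_r,\rev P)$.
\end{definition}

The \emph{Smith form} theorem \cite[Chapter VI]{Gant} says that every matrix
polynomial $X$ satisfies $X\sim S$ for a diagonal matrix $S$ of the same size
whose diagonal entries are monic or zero, each dividing the next.

To handle a polynomial and its reversal together we use homogeneous
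coordinates. Let $R$ be a commutative $\FF$-algebra with identity. A
\emph{point over $R$} is a pair $(\alpha,\beta)\in R^2$ with $\alpha=1$ or
$\beta=1$. The value of $X$ at this point is
\[
X(\alpha,\beta)=\sum_{k=0}^g X_k\alpha^k\beta^{g-k},
\qquad\text{so that}\qquad X(\lambda,1)=X,\quad X(1,\lambda)=\rev X .
\]
The value of a product is the product of the values, provided that grades are
added. When a point has been fixed we omit it from the notation, and all vectors
have entries in $R$. We write $(u,w)$ for the column with $u$ above $w$.

The (right) \emph{eigenvectors} of a regular $P$ for
$\lambda_0\in\overline{\FF}$ are its nonzero null vectors at the point
$(\lambda_0,1)$ over $\overline{\FF}$; those for $\infty$ are its nonzero null
vectors at $(1,0)$. A (right) \emph{minimal basis} of $P$ is a polynomial basis
of its null space over $\FF(\lambda)$ with the least sum of degrees, and these
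degrees are the \emph{minimal indices} \cite{Forney}.

Finally, for $k\ge0$ we put
\[
K_k(\lambda)=
\begin{bmatrix}
-I_n&\lambda I_n&&\\
&\ddots&\ddots&\\
&&-I_n&\lambda I_n
\end{bmatrix}\in\FF[\lambda]^{kn\times(k+1)n},
\qquad
\Lambda_k(\lambda)=
\begin{bmatrix}\lambda^kI_n\\ \vdots\\ \lambda I_n\\ I_n\end{bmatrix},
\]
of grades $1$ and $k$. In particular, $K_0$ has no rows and $\Lambda_0=I_n$.

\section{Linearizations and null spaces}\label{sec:test}

The first lemma turns the linearization property into a statement about null
spaces.

\begin{lemma}\label{lem:test}
Let $X$ and $Y$ be matrix polynomials of the same size. Suppose that, for every
nonconstant $f\in\FF[\lambda]$, their null spaces over $\FF[\lambda]/(f)$ have
the same dimension over $\FF$. Then $X\sim Y$.
\end{lemma}

\begin{proof}
Unimodular matrices stay invertible modulo $f$, so we may assume that $X$ and
$Y$ are Smith forms, with diagonals $a_1\mid a_2\mid\cdots$ and
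$b_1\mid b_2\mid\cdots$. Suppose that they first differ at position $i$. Some
nonconstant $f$ divides just one of $a_i$ and $b_i$, say $a_i$. Modulo $f$, the
matrix $X$ agrees with $Y$ before position $i$ and is zero from there on, while
$b_i$ is nonzero. Hence the null space of $X$ strictly contains that of $Y$, a
contradiction.
\end{proof}

Take $X=\cL$ and $Y=\diag(I_r,P)$, and then their counterparts for the
reversals. The block $I_r$ adds no null vectors, so the points $(\lambda,1)$ and
$(1,\lambda)$ over $\FF[\lambda]/(f)$ give the following test.

\begin{corollary}\label{cor:test}
Let $\cL$ be a pencil with $r\ge0$ more rows and $r$ more columns than $P$. If
the null spaces of $\cL$ and $P$ are in linear bijection at every point, then
$\cL$ is a strong linearization of $P$.
\end{corollary}

The second lemma records the two recurrences.

\begin{lemma}\label{lem:rec}
At every point $(\alpha,\beta)$ the following hold.
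\begin{itemize}
\item[\rm(a)] $K_ku=0$ if and only if $u=\Lambda_kx$ for some $x$. This $x$ is
the last block of $u$ if $\beta=1$, and the first block if $\alpha=1$.
\item[\rm(b)] $K_k^Tw=g$ has a solution $w$ if and only if $\Lambda_k^Tg=0$.
The solution is unique.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\beta=1$. The equations in (a) are $u_j=\alpha u_{j+1}$. The first $k$
equations in (b) are $w_j=\alpha w_{j-1}-g_j$, with $w_0=0$. They determine $w$,
and the last equation, $\alpha w_k=g_{k+1}$, becomes
$\alpha^kg_1+\dots+\alpha g_k+g_{k+1}=0$. For $\alpha=1$, read the blocks in the
opposite order; this exchanges $\alpha$ with $\beta$ and changes the sign of
$K_k$.
\end{proof}

\section{Block Kronecker pencils for odd-grade matrix polynomials}\label{sec:odd}

\begin{definition}[{\cite[Definition 4.1]{FPS}}]
Let $s\ge0$, and let $M=\lambda B+A$ be any pencil of size
$(s+1)n\times(s+1)n$. The \emph{block Kronecker pencil} defined by $M$ and
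$\sigma$ is
\begin{equation}\label{eq:odd}
\cL=\begin{bmatrix}M&K_s^T\\ \sigma K_s&0\end{bmatrix}.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:odd}
The pencil \eqref{eq:odd} is a strong linearization of
$P=\Lambda_s^TM\Lambda_s$, taken with grade $d=2s+1$. At every point, the null
vectors of $\cL$ are the vectors $z=(\Lambda_sx,w)$ with $Px=0$, where $w$ is
the unique solution of $K_s^Tw=-M\Lambda_sx$.
\end{theorem}

\begin{proof}
For $z=(u,w)$, the system $\cL z=0$ consists of $K_su=0$ and $K_s^Tw=-Mu$. By
Lemma~\ref{lem:rec}, the first equation says $u=\Lambda_sx$, and the second is
then solvable, uniquely, if and only if $\Lambda_s^TM\Lambda_sx=0$. So
$x\mapsto z$ is a linear bijection of null spaces, and
Corollary~\ref{cor:test} applies.
\end{proof}

\begin{example}
For $d=3$ and $M=\diag(\lambda P_3+P_2,\lambda P_1+P_0)$, the system is
\[
\begin{bmatrix}
\lambda P_3+P_2&0&-I_n\\
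0&\lambda P_1+P_0&\lambda I_n\\
-\sigma I_n&\sigma\lambda I_n&0
\end{bmatrix}
\begin{bmatrix}u_1\\x\\w\end{bmatrix}=0 .
\]
The last row gives $u_1=\lambda x$, the first gives
$w=(\lambda^2P_3+\lambda P_2)x$, and the middle row becomes $P(\lambda)x=0$.
These steps are as valid modulo $f$ as they are at an eigenvalue.
\end{example}

\begin{remark}\label{rem:general}
Although we do not need it, the same proof gives the general theorem
\cite[Theorem 3.3]{DLPV}. Let the rows of $K$ and $N$ be dual minimal bases, so
that $KN^T=0$ and the numbers of rows add up to the number of columns. A minimal
basis has full row rank at every element of $\overline{\FF}$, and the matrix of
the leading coefficients of its rows has full row rank \cite{Forney}. By the
first property, $K$ and $N$ have Smith forms $[\,I\ \ 0\,]$. Over
$\FF[\lambda]/(f)$, therefore, $K$ and $N$ are surjective, their transposes are
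injective, and counting dimensions gives $\ker K=\operatorname{im}N^T$ and
$\operatorname{im}K^T=\ker N$. These facts replace Lemma~\ref{lem:rec}. For two
such pairs $(K,N)$ and $(K',N')$, they show that a pencil
$\left[\begin{smallmatrix}M&K'^T\\K&0\end{smallmatrix}\right]$ is a
linearization of $N'MN^T$. Suppose also that the rows of $K$ and $K'$ have
degree $1$, and that each of $N$ and $N'$ has rows of equal degree. By the
second property the four reversals again have full row rank everywhere, so the
linearization is strong for the grade $1+\deg N+\deg N'$.
\end{remark}

\subsection{Symmetric and skew-symmetric linearizations}

Partition $M$ into $n\times n$ blocks $M_{ij}=\lambda B_{ij}+A_{ij}$, where
$1\le i,j\le s+1$. The pencil \eqref{eq:odd} is associated with a prescribed $P$
of grade $d=2s+1$ when
\begin{equation}\label{eq:sum}
P=\Lambda_s^TM\Lambda_s=\sum_{i,j}\lambda^{d+1-i-j}M_{ij},
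\end{equation}
and it satisfies $\cL^T=\sigma\cL$ exactly when $M^T=\sigma M$.

\begin{theorem}\label{thm:param}
Let $P$ have grade $d=2s+1$ and satisfy $P^T=\sigma P$. The solutions of
\eqref{eq:sum} with $M^T=\sigma M$ are obtained by choosing $M_{ij}$ freely for
$i<j$, setting $M_{ji}=\sigma M_{ij}^T$, and taking, for $k=1,\dots,s+1$,
\begin{align*}
B_{kk}&=P_{d-2k+2}-\sum_{\substack{i<j\\ i+j=2k}}(B_{ij}+\sigma B_{ij}^T)
-\sum_{\substack{i<j\\ i+j=2k-1}}(A_{ij}+\sigma A_{ij}^T),\\
A_{kk}&=P_{d-2k+1}-\sum_{\substack{i<j\\ i+j=2k+1}}(B_{ij}+\sigma B_{ij}^T)
-\sum_{\substack{i<j\\ i+j=2k}}(A_{ij}+\sigma A_{ij}^T).
\end{align*}
For each of them, \eqref{eq:odd} is a strong linearization of $P$ with
$\cL^T=\sigma\cL$.
\end{theorem}

\begin{proof}
With $M_{ji}=\sigma M_{ij}^T$ for $i<j$, equation \eqref{eq:sum} reads
\[
\sum_{k=1}^{s+1}\lambda^{d+1-2k}(\lambda B_{kk}+A_{kk})
=P-\sum_{i<j}\lambda^{d+1-i-j}(M_{ij}+\sigma M_{ij}^T).
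\]
Each of $1,\lambda,\dots,\lambda^d$ occurs once on the left. So $B_{kk}$ and
$A_{kk}$ are the coefficients of the right-hand side, which are the displayed
matrices. Transposition multiplies the right-hand side by $\sigma$, hence
$M_{kk}^T=\sigma M_{kk}$. The last claim is Theorem~\ref{thm:odd}.
\end{proof}

\section{Modified block Kronecker pencils for even-grade matrix polynomials}
\label{sec:even}

In this section $d=2t\ge2$ and $P=\lambda^dP_d+Q$, where $Q$ has grade $d-1$.

\begin{definition}[{\cite[Definition 5.1]{FPS}}]
A \emph{modified block Kronecker pencil} is a pencil
\begin{equation}\label{eq:even}
\cL=\begin{bmatrix}
M_{11}&M_{12}&0\\
M_{21}&M_{22}&K_{t-1}^T\\
0&\sigma K_{t-1}&0
\end{bmatrix},
\end{equation}
in which $M_{11}$ is $n\times n$ and $M_{22}$ is $tn\times tn$. We call it
\emph{associated with $P$} if
\begin{equation}\label{eq:cond}
\begin{bmatrix}
M_{11}&M_{12}\Lambda_{t-1}\\
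\Lambda_{t-1}^TM_{21}&\Lambda_{t-1}^TM_{22}\Lambda_{t-1}
\end{bmatrix}
=\begin{bmatrix}-P_d&\lambda^tP_d\\ \lambda^tP_d&Q\end{bmatrix}.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:even}
If $P_d$ is nonsingular and \eqref{eq:cond} holds, then \eqref{eq:even} is a
strong linearization of $P$. At every point, the null vectors of $\cL$ are the
vectors $z=(\Lambda_tx,w)$ with $Px=0$, where $w$ is uniquely determined by $x$.
\end{theorem}

\begin{proof}
Write $z=(v,u,w)$. By Lemma~\ref{lem:rec}, the last block row of $\cL z=0$ says
$u=\Lambda_{t-1}y$, and the middle one is solvable for $w$, uniquely, if and
only if $\Lambda_{t-1}^T(M_{21}v+M_{22}u)=0$. The blocks in \eqref{eq:cond} have
grades $1,t,t,d-1$, so the system reduces to
\[
P_d(\alpha^ty-\beta v)=0,\qquad \alpha^tP_dv+Qy=0 .
\]
The first equation holds if and only if $v=\alpha^tx$ and $y=\beta x$ for some
$x$, namely $x=y$ if $\beta=1$ and $x=v$ if $\alpha=1$. Then $(v,u)=\Lambda_tx$,
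and the second equation is $(\alpha^dP_d+\beta Q)x=Px=0$.
Corollary~\ref{cor:test} applies.
\end{proof}

\begin{corollary}\label{cor:trailing}
If $P_0$ is nonsingular and $\widetilde\cL$ is a pencil \eqref{eq:even}
associated with $\rev P$, then $\cL=\rev\widetilde\cL$ is a strong
linearization of $P$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:even} to $\rev P$. Reversing both $\cL$ and $P$ only
exchanges the two conditions in Definition~\ref{def:lin}.
\end{proof}

\subsection{Symmetric and skew-symmetric linearizations}

\begin{theorem}\label{thm:parameven}
Let $P^T=\sigma P$. The pencils \eqref{eq:even} that are associated with $P$ and
satisfy $\cL^T=\sigma\cL$ are those in which $M_{11}=-P_d$, the block $M_{22}$
is any solution given by Theorem~\ref{thm:param} for $Q$, and
\[
M_{12}=\sigma M_{21}^T=
\begin{bmatrix}W_1-\lambda W_0&W_2-\lambda W_1&\cdots&W_t-\lambda W_{t-1}\end{bmatrix},
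\]
where $W_0=-P_d$, $W_t=0$, and $W_1,\dots,W_{t-1}\in\FF^{n\times n}$ are
arbitrary. If $P_d$ is nonsingular, all of them are strong linearizations of
$P$.
\end{theorem}

\begin{proof}
The conditions on $M_{11}$ and $M_{22}$ are those of \eqref{eq:cond}, together
with $M_{22}^T=\sigma M_{22}$. Since the structure requires
$M_{21}=\sigma M_{12}^T$, the two off-diagonal conditions in \eqref{eq:cond} are
transposes of each other up to the factor $\sigma$. Write the $j$th block of
$M_{12}$ as $W_j+\lambda C_j$. Comparing coefficients in
$\sum_j\lambda^{t-j}(W_j+\lambda C_j)=\lambda^tP_d$ gives $C_1=P_d$,
$C_{j+1}=-W_j$ and $W_t=0$. The last claim is Theorem~\ref{thm:even}.
\end{proof}

Reversal preserves both structures. If $P_0$ is nonsingular, we therefore obtain
structured strong linearizations of $P$ by applying
Theorem~\ref{thm:parameven} to $\rev P$ and using Corollary~\ref{cor:trailing}.

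\section{Hermitian and skew-Hermitian matrix polynomials}\label{sec:herm}

Let $\FF=\mathbb{C}$, and let $X^*$ be obtained from $X$ by taking the conjugate
transpose of each coefficient. Theorems~\ref{thm:odd} and~\ref{thm:even} assume
no structure, so they need no change. The coefficients of $K_k$ and $\Lambda_k$
are real, so $K_k^*=K_k^T$ and $\Lambda_k^*=\Lambda_k^T$. Hence
Theorems~\ref{thm:param} and~\ref{thm:parameven} and their proofs hold with $*$
in place of $T$. They give strong linearizations with $\cL^*=\sigma\cL$ when
$P^*=\sigma P$.

\section{Recovery of eigenvectors, minimal bases and minimal indices}
\label{sec:recovery}

We split vectors of length $dn$ into $d$ blocks of length $n$. Only right null
vectors are discussed. The left ones follow by transposition: after a change of
sign in the trailing block rows and columns when $\sigma=-1$, the pencil $\cL^T$
is of the same kind as $\cL$ and is associated with $P^T$.

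\begin{theorem}\label{thm:eig}
Let $P$ be regular, and let $\cL$ be as in Theorem~\ref{thm:odd},
Theorem~\ref{thm:even} or Corollary~\ref{cor:trailing}. Let $z$ be an
eigenvector of $\cL$ for $\lambda_0\in\overline{\FF}\cup\{\infty\}$. If $d$ is
odd and $\lambda_0=\infty$, the first block of $z$ is an eigenvector of $P$ for
$\lambda_0$. In all other cases, block $\lfloor d/2\rfloor+1$ is one.
\end{theorem}

\begin{proof}
Take the point $(\alpha,\beta)=(\lambda_0,1)$ or $(1,0)$ over $\overline{\FF}$.
In Theorems~\ref{thm:odd} and~\ref{thm:even}, the vector $z$ begins with
$\Lambda_{\lfloor d/2\rfloor}(\alpha,\beta)x$ for an eigenvector $x$ of $P$. The
last block of this part is $x$ if $\lambda_0$ is finite, and the first is $x$ if
$\lambda_0=\infty$. The latter case cannot occur when $P_d$ is nonsingular. In
Corollary~\ref{cor:trailing} the roles of $\alpha$ and $\beta$ are exchanged, so
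block $t+1$ of $z$ is $\alpha^tx$. Here $\alpha\ne0$, because $P_0$ is
nonsingular.
\end{proof}

The even-grade polynomials of Section~\ref{sec:even} are regular, so minimal
bases arise only in odd grade.

\begin{theorem}\label{thm:minimal}
Let $\cL$ and $P$ be as in Theorem~\ref{thm:odd}, with $P$ singular. Extracting
block $s+1$ maps the minimal bases of $\cL$ bijectively onto those of $P$. If
$\epsilon_1,\dots,\epsilon_p$ are the minimal indices of $P$, then those of
$\cL$ are $\epsilon_1+s,\dots,\epsilon_p+s$.
\end{theorem}

\begin{proof}
Use Theorem~\ref{thm:odd} at the point $(\lambda,1)$, over $\FF(\lambda)$ and
over $\FF[\lambda]$. It shows that $x\mapsto z=(\Lambda_sx,w)$ is an isomorphism
of the rational null spaces that restricts to a bijection of polynomial vectors.
Its inverse extracts block $s+1$. The leading coefficient of $K_s^T$ has full
column rank, so for polynomial $x$ and $w\ne0$,
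\[
\deg w+1=\deg(K_s^Tw)=\deg(M\Lambda_sx)\le\deg x+s+1 .
\]
Since $\deg(\Lambda_sx)=\deg x+s$, we get $\deg z=\deg x+s$ for all $x\neq0$.
Polynomial bases therefore correspond with every degree raised by $s$, and bases
with the least sum of degrees correspond to each other.
\end{proof}

\section{Conclusions}\label{sec:concl}

The linearization and recovery theorems of \cite{FPS} both follow from solving
$\cL z=0$. The solution uses only the two recurrences of Lemma~\ref{lem:rec},
and it holds over every commutative $\FF$-algebra. By Lemma~\ref{lem:test}, this
generality is enough to turn a correspondence between eigenvectors into a
unimodular equivalence, for the pencil and for its reversal at once.

\end{document}
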